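# A Short Convergence Proof for Dual Consensus ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two variants of the dual consensus alternating direction method of multipliers (ADMM) that Banjac, Rey, Goulart, and Lygeros proposed for resource allocation with a conic coupling constraint. We prove their convergence results for both variants by one short argument. Once the network and the constraint are encoded in a single cone, the iterates satisfy two linear identities, and convergence follows from the Moreau decomposition. The proof uses no conjugate functions, no subdifferential calculus, and no convergence theorem for splitting methods. It also shows that the objective values and the constraint violation converge, even when the primal iterates have no limit point.

## 1 Introduction

When agents in a network share a resource, each of them can keep an estimate of its price and reconcile this estimate with those of its neighbors. Dual consensus ADMM works in this way. It needs no coordinator, and it converges for all positive parameter values without smoothness or rank conditions [BRGL19].

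The known proofs of this fact retrace the derivation of the method. They pass to the dual problem, invoke a general convergence theorem there, and then translate the conclusion back to the primal variables. We show that it is simpler to work directly with the updates that the agents perform.

### Problem description

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a graph with nodes $\mathcal N=\{1,\dots,N\}$ and edges $\mathcal E\subseteq\mathcal N\times\mathcal N$. Agent $i$ holds a function $f_i:\mathbf R^{n_i}\to\mathbf R\cup\{+\infty\}$, a matrix $A_i\in\mathbf R^{m\times n_i}$, and a vector $b_i\in\mathbf R^m$. The agents wish to solve

$$
\text{minimize}\quad f(x):=\sum_{i\in\mathcal N}f_i(x_i)\qquad\text{subject to}\quad\sum_{i\in\mathcal N}(A_ix_i-b_i)\in\mathcal K. \tag{$\mathcal P$}
$$

Our standing hypotheses are those of [BRGL19].

**Assumption 1.**

1. Each $f_i$ is proper, closed, and convex.
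2. The set $\mathcal K\subseteq\mathbf R^m$ is a nonempty closed convex cone.
3. Problem $\mathcal P$ and its dual both have solutions, and share the finite optimal value $f^\star$.
4. The graph is connected, and $(i,j)\in\mathcal E$ implies $(j,i)\in\mathcal E$.

### Related work

Consensus ADMM is developed in [MBG10]. The authors in [CHW15] apply it to the dual of $\mathcal P$ with $\mathcal K=\{0\}$, and the authors in [BRGL19] treat general cones. The convergence proof in [BRGL19] has four parts:

- an identification of consensus ADMM with ADMM for a problem that has auxiliary variables on the edges;
- a formula for the proximal operator of a composite conjugate function, which links the primal and dual updates;
- imported convergence theorems for ADMM and Douglas–Rachford splitting;
- a passage to the limit in the optimality conditions, done separately for each variant.

The authors in [GFD22] extend the decomposed variant to general convex coupling functions, with a proof that has the same four parts. The authors in [LWWL25] obtain rates for a family of dual consensus methods, assuming Slater's condition together with either compact local sets or an added proximal term. A complete analysis of general ADMM, including the solvability of its subproblems, is given in [CST17].

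In this paper we replace all four parts by one computation that covers both variants. Several of its ingredients are known. Signed and unsigned incidence matrices are used to study consensus ADMM in [SLY+14], and consensus and dual cone constraints are handled by one projection in [HZ23, HZ24]. Our auxiliary sequence $w^k$ is a Douglas–Rachford sequence, and inequality (7) is the firm nonexpansiveness found in [LM79, EB92]. The compactness step goes back to [Kra55], and two-sided bounds on the objective appear in [BPC+11, App. A].

We invoke none of these results. Our contribution is a choice of variables in which the whole argument can be carried out in a few lines on the primal data, with the aggregate variant as a special case of the decomposed one.

### Notation

Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i:=|\mathcal N_i|$. A symbol without its node index denotes the stacked vector, as in $y^k=(y_i^k)_{i\in\mathcal N}$, and $A:=\operatorname{diag}(A_1,\dots,A_N)$. The adjoint of a linear map $M$ is $M^*$. We write $Sv:=\sum_{i\in\mathcal N}v_i$ for $v\in\mathbf R^{mN}$, so that $S^*\eta=(\eta,\dots,\eta)$.

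For a nonempty closed convex cone $\mathcal C$, we denote the projection onto it by $\Pi_{\mathcal C}$, the distance to it by $\operatorname{dist}_{\mathcal C}$, and its polar by $\mathcal C^\circ:=\{q\mid\langle c,q\rangle\le0\text{ for all }c\in\mathcal C\}$. We use three textbook facts [BC17]: projections are continuous, $\mathcal C^{\circ\circ}=\mathcal C$, and for every $w$ the vectors $c=\Pi_{\mathcal C}(w)$ and $q=\Pi_{\mathcal C^\circ}(w)$ satisfy the *Moreau decomposition*

$$
w=c+q,\qquad c\in\mathcal C,\qquad q\in\mathcal C^\circ,\qquad\langle c,q\rangle=0. \tag{1}
$$

## 2 Dual consensus ADMM

Giving each agent its own multiplier leads to the Lagrangian

$$
\mathcal L(x,y):=f(x)+\langle y,Ax-b\rangle,\qquad y\in\mathbf R^{mN}.
$$

The dual of $\mathcal P$ is

$$
\underset{\eta\in\mathbf R^m}{\text{maximize}}\quad g(\eta):=\begin{cases}\inf_x\mathcal L(x,S^*\eta)&\text{if }\eta\in\mathcal K^\circ,\\-\infty&\text{otherwise.}\end{cases} \tag{$\mathcal D$}
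$$

For both variants we will show that $\mathcal D$ has a maximizer $\bar\eta$ such that

$$
y_i^k\to\bar\eta\ \text{ for all }i\in\mathcal N,\qquad f(x^k)\to f^\star,\qquad\operatorname{dist}_{\mathcal K}\big(S(Ax^k-b)\big)\to0. \tag{2}
$$

Note that (2) makes every limit point $\bar x$ of $\{x^k\}$ a minimizer of $\mathcal P$. Indeed, $\bar x$ is feasible because $\mathcal K$ is closed, and $f(\bar x)\le f^\star$ because $f$ is lower semicontinuous.

### 2.1 Aggregate variant

The first method keeps the cone inside the local subproblems. Its definition requires $d_i>0$, which is automatic for $N\ge2$.

**Algorithm 1.** Given $\rho>0$ and any $y^0$, set $p^0=0$. For $k=0,1,\dots$, each node $i$ computes

$$
\begin{aligned}
p_i^{k+1}&=p_i^k+\rho\textstyle\sum_{j\in\mathcal N_i}(y_i^k-y_j^k)\\
r_i^{k+1}&=\rho\textstyle\sum_{j\in\mathcal N_i}(y_i^k+y_j^k)-b_i-p_i^{k+1}\\
(x_i^{k+1},t_i^{k+1})&\in\operatorname*{argmin}_{x_i,\ t_i\in\mathcal K}\Big\{f_i(x_i)+\tfrac1{4\rho d_i}\|A_ix_i+r_i^{k+1}-t_i\|^2\Big\}\\
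y_i^{k+1}&=\tfrac1{2\rho d_i}\Pi_{\mathcal K^\circ}(A_ix_i^{k+1}+r_i^{k+1}).
\end{aligned}
$$

The next result contains [BRGL19, Prop. 1]. Its proof is in Appendix C.

**Proposition 1.** Every sequence generated by Alg. 1 satisfies (2) for some maximizer $\bar\eta$ of $\mathcal D$. In particular, all limit points of $\{x^k\}$ solve $\mathcal P$.

### 2.2 Decomposed variant

The second method treats the cone in a separate projection. We state it in terms of $u_i^k:=s_i^k/\sigma$, where $s_i^k$ is the variable used in [BRGL19].

**Algorithm 2.** Given $\sigma,\rho>0$ and any $y^0,z^0,u^0$, set $p^0=0$ and $\gamma_i:=\sigma+2\rho d_i$. For $k=0,1,\dots$, each node $i$ computes

$$
\begin{aligned}
p_i^{k+1}&=p_i^k+\rho\textstyle\sum_{j\in\mathcal N_i}(y_i^k-y_j^k)\\
u_i^{k+1}&=u_i^k+y_i^k-z_i^k\\
r_i^{k+1}&=\sigma(z_i^k-u_i^{k+1})+\rho\textstyle\sum_{j\in\mathcal N_i}(y_i^k+y_j^k)-b_i-p_i^{k+1}\\
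x_i^{k+1}&\in\operatorname*{argmin}_{x_i}\Big\{f_i(x_i)+\tfrac1{2\gamma_i}\|A_ix_i+r_i^{k+1}\|^2\Big\}\\
y_i^{k+1}&=\tfrac1{\gamma_i}(A_ix_i^{k+1}+r_i^{k+1})\\
z_i^{k+1}&=\Pi_{\mathcal K^\circ}(y_i^{k+1}+u_i^{k+1}).
\end{aligned}
$$

In this scaling the updates also make sense for $\sigma=0$, and we will obtain Alg. 1 from that case. The next result contains [BRGL19, Prop. 2]. Its proof is in Appendix B.

**Proposition 2.** Every sequence generated by Alg. 2 satisfies (2) for some maximizer $\bar\eta$ of $\mathcal D$, and $z_i^k\to\bar\eta$ for all $i\in\mathcal N$. In particular, all limit points of $\{x^k\}$ solve $\mathcal P$. Conclusion (2) also holds for $\sigma=0$, provided that $\mathcal K=\{0\}$ and all $d_i>0$.

Both propositions allow any choice of minimizers in the subproblems, and neither requires $\{x^k\}$ to be bounded.

## 3 Example

To speak of a sequence generated by either algorithm presupposes that the subproblems it meets have minimizers. According to [BRGL19, Remark 1], this is automatic under Assumption 1. The following example, in the spirit of [CST17], shows that it is not.

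Take two adjacent nodes, $m=1$, $\mathcal K=\{0\}$, and $b=0$. For $x_i=(\alpha,\beta)$ let $A_ix_i=\alpha$, and let $f_i(x_i)=\alpha^2/\beta$ if $\beta\ge1$ and $+\infty$ otherwise. Assumption 1 holds with $f^\star=g(0)=0$. Starting from $y_i^0=z_i^0=1$ and $u_i^0=0$, the first subproblem has the objective

$$
\alpha^2/\beta+\tfrac1{2\gamma_i}(\alpha+\gamma_i)^2,
$$

where $\gamma_i=2\rho$ for Alg. 1. This function is positive on its domain and has infimum zero, so it has no minimizer.

**Remark 1.** In such cases one can still define $y_i^{k+1}$ by the dual step from which [BRGL19] derives the algorithms, and the statements about $y^k$ and $z^k$ remain true. For Alg. 2 this step minimizes

$$
f_i^*(-A_i^*y_i)+\tfrac{\gamma_i}2\|y_i-r_i^{k+1}/\gamma_i\|^2,
$$

where $f_i^*$ is the conjugate of $f_i$.

To see this, replace $(f_i,A_i)$ by $(h_i,I)$, where $h_i$ is the closure of the convex function $\xi\mapsto\inf\{f_i(x_i)\mid A_ix_i=\xi\}$. Then $h_i^*=f_i^*\circ A_i^*$, so $g$ is unchanged, and $h_i$ is proper because $g$ is finite somewhere. If $x^\star$ solves $\mathcal P$, then $Ax^\star$ is feasible for the new problem with cost at most $f^\star$. Hence Assumption 1 persists, by weak duality.

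The new subproblems are strongly convex and therefore solvable. Their optimality condition $-y_i^{k+1}\in\partial h_i(\gamma_iy_i^{k+1}-r_i^{k+1})$ is equivalent to $\gamma_iy_i^{k+1}-r_i^{k+1}\in\partial h_i^*(-y_i^{k+1})$, which characterizes the dual step. Thus Prop. 2 applies. For Alg. 1, make the same replacement in problem (8) of Appendix C. The appendices do not use this remark.

## 4 Conclusion

Both variants of dual consensus ADMM reduce to two linear identities and the fact that $x^k$ minimizes the Lagrangian at $y^k$. Comparing this minimality at two indices gives convergence, and passing to the limit in it gives primal and dual optimality together. This proves the convergence results of [BRGL19] under their original assumptions, without appeal to the theory of splitting methods.

## A Supporting results

In this appendix and the next we consider Alg. 2, either with $\sigma>0$, or with $\sigma=0$, $\mathcal K=\{0\}$, and all $d_i>0$.

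Define $M_+$ and $M_-$ by $(M_\pm y)_{ij}:=\sqrt{\rho/2}\,(y_i\pm y_j)$ for $(i,j)\in\mathcal E$, and set

$$
Ey:=\big(M_+y,\ M_-y,\ \sqrt\sigma\,y\big),\qquad\mathcal C:=\mathbf R^{m|\mathcal E|}\times\{0\}\times(\mathcal K^\circ)^N.
$$

Each edge occurs in both directions, so $(M_\pm^*M_\pm y)_i=\rho\sum_{j\in\mathcal N_i}(y_i\pm y_j)$. Hence $(E^*Ey)_i=\gamma_iy_i$, and $E$ is injective.

**Lemma A.1.** We have $Ey\in\mathcal C$ if and only if $y=S^*\eta$ for some $\eta\in\mathcal K^\circ$. Moreover, $E^*\mathcal C^\circ=\{v\mid Sv\in\mathcal K\}$.

*Proof.* Connectivity gives $\ker M_-=\operatorname{range}S^*$. This proves the first claim, since $\mathcal K^\circ=\mathbf R^m$ when $\sigma=0$. Taking orthogonal complements gives $\operatorname{range}M_-^*=\ker S$. Since $\mathcal C^\circ=\{0\}\times\mathbf R^{m|\mathcal E|}\times\mathcal K^N$ and $\sqrt\sigma\,\mathcal K=\mathcal K$, we get $E^*\mathcal C^\circ=\ker S+\mathcal K^N$. The second claim follows from $S(\mathcal K^N)=\mathcal K$. ∎

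**Lemma A.2.** For $k\ge1$ let

$$
w^k:=\big(M_+y^k,\ M_-(y^0+\dots+y^k),\ \sqrt\sigma\,(y^k+u^k)\big),
$$

and let $c^k:=\Pi_{\mathcal C}(w^k)$ and $q^k:=\Pi_{\mathcal C^\circ}(w^k)$. Then

$$
Ey^{k+1}=w^{k+1}-q^k, \tag{3}
$$

$$
Ax^{k+1}-b=E^*(w^{k+1}-c^k), \tag{4}
$$

$$
\mathcal L(x^{k+1},y^{k+1})\le\mathcal L(x,y^{k+1})\quad\text{for all }x. \tag{5}
$$

*Proof.* By the $z$- and $u$-updates,

$$
c^k=\big(M_+y^k,\ 0,\ \sqrt\sigma\,z^k\big),\qquad q^k=w^k-c^k=\big(0,\ M_-(y^0+\dots+y^k),\ \sqrt\sigma\,u^{k+1}\big),
$$

which gives (3). Since $p^{k+1}=M_-^*M_-(y^0+\dots+y^k)$, the $r$- and $y$-updates read

$$
r^{k+1}+b=E^*(c^k-q^k),\qquad Ax^{k+1}+r^{k+1}=E^*Ey^{k+1}=E^*(w^{k+1}-q^k).
$$

Subtracting the first equation from the second gives (4).

The quadratic term in the $x_i$-update has gradient $A_i^*y_i^{k+1}$ at $x_i^{k+1}$. Compare $x_i^{k+1}$ with $x_i^{k+1}+\tau(x_i-x_i^{k+1})$, use the convexity of $f_i$, divide by $\tau$, and let $\tau\downarrow0$. The result is

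$$
f_i(x_i)-f_i(x_i^{k+1})+\langle y_i^{k+1},A_i(x_i-x_i^{k+1})\rangle\ge0.
$$

Summing over $i$ gives (5). ∎

## B Proof of Prop. 2

**A solution satisfies the same relations.** Let $x^\star$ and $\eta^\star$ solve $\mathcal P$ and $\mathcal D$, and put $y^\star:=S^*\eta^\star$. Then

$$
f^\star=g(\eta^\star)\le\mathcal L(x^\star,y^\star)=f^\star+\langle\eta^\star,S(Ax^\star-b)\rangle\le f^\star.
$$

Hence $x^\star$ minimizes $\mathcal L(\cdot,y^\star)$ with value $f^\star$, and $\langle y^\star,Ax^\star-b\rangle=0$. By Lemma A.1, $c^\star:=Ey^\star$ lies in $\mathcal C$, and $Ax^\star-b=E^*q^\star$ for some $q^\star\in\mathcal C^\circ$. It follows that $\langle c^\star,q^\star\rangle=0$. With $w^\star:=c^\star+q^\star$, relations (1) and (3)–(5) therefore hold for the index $k=\star$, where we read $\star+1$ as $\star$.

**Comparing two indices.** Let $k,l\in\{1,2,\dots\}\cup\{\star\}$, and write

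$$
\delta w:=w^k-w^l,\qquad\delta c:=c^k-c^l,\qquad\delta q:=q^k-q^l,\qquad\delta w^+:=w^{k+1}-w^{l+1}.
$$

Add (5) for $k$ at $x=x^{l+1}$ to (5) for $l$ at $x=x^{k+1}$. The values of $f$ are finite and cancel, so (3) and (4) give

$$
\begin{aligned}
0&\ge\big\langle y^{k+1}-y^{l+1},\,A(x^{k+1}-x^{l+1})\big\rangle\\
&=\langle\delta w^+-\delta q,\ \delta w^+-\delta c\rangle
=\langle\delta w^+,\ \delta w^+-\delta w\rangle+\langle\delta c,\delta q\rangle.
\end{aligned}\tag{6}
$$

By (1), $\langle\delta c,\delta q\rangle=-\langle c^k,q^l\rangle-\langle c^l,q^k\rangle\ge0$. Thus $\langle\delta w^+,\delta w^+-\delta w\rangle\le0$, or equivalently

$$
\|\delta w^+\|^2+\|\delta w^+-\delta w\|^2\le\|\delta w\|^2. \tag{7}
$$

**Convergence.** Summing (7) over $k$ with $l=\star$ shows that $\{w^k\}$ is bounded and that $w^{k+1}-w^k\to0$. Choose a subsequence $w^{l_j}\to\bar w$. Then also $w^{l_j+1}\to\bar w$, so taking $l=l_j\to\infty$ in (7) gives

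$$
\|w^{k+1}-\bar w\|\le\|w^k-\bar w\|\qquad\text{for all }k\ge1.
$$

These distances are nonincreasing and tend to zero along a subsequence. Hence $w^k\to\bar w$.

Consequently $c^k\to\bar c:=\Pi_{\mathcal C}(\bar w)$ and $q^k\to\bar q:=\Pi_{\mathcal C^\circ}(\bar w)$, and (3) and (4) yield

$$
Ey^k\to\bar c,\qquad Ax^k-b\to E^*\bar q.
$$

Since $E$ is injective, $y^k$ converges to a vector $\bar y$ with $E\bar y=\bar c$. By Lemma A.1, $\bar y=S^*\bar\eta$ for some $\bar\eta\in\mathcal K^\circ$, and $S(Ax^k-b)$ converges to a point of $\mathcal K$. If $\sigma>0$, the last block of $c^k\to E\bar y$ gives $z^k\to\bar y$.

**Optimality.** We have

$$
\langle y^\star,Ax^k-b\rangle\to\langle c^\star,\bar q\rangle\le0,\qquad\langle y^k,Ax^k-b\rangle\to\langle\bar c,\bar q\rangle=0.
$$

Let $k\to\infty$ in $f^\star\le\mathcal L(x^k,y^\star)$, and in (5) for each fixed $x$. This gives

$$
f^\star\le\liminf_{k\to\infty}f(x^k)\le\limsup_{k\to\infty}f(x^k)\le\inf_x\mathcal L(x,\bar y)=g(\bar\eta)\le f^\star.
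$$

Hence $f(x^k)\to f^\star$ and $\bar\eta$ maximizes $\mathcal D$. This establishes (2), and with it the claim on limit points. ∎

## C Proof of Prop. 1

Let $\mathcal I_{\mathcal K}$ equal $0$ on $\mathcal K$ and $+\infty$ elsewhere, and consider the problem

$$
\text{minimize}\quad\sum_{i\in\mathcal N}\big(f_i(x_i)+\mathcal I_{\mathcal K}(t_i)\big)\qquad\text{subject to}\quad\sum_{i\in\mathcal N}(A_ix_i-t_i-b_i)=0. \tag{8}
$$

This is an instance of $\mathcal P$ with variables $(x_i,t_i)$, matrices $[A_i\ \ {-I}]$, and cone $\{0\}$. Since $S(\mathcal K^N)=\mathcal K$, its optimal value is $f^\star$ and is attained. Its dual function is again $g$, because $\inf_{t_i\in\mathcal K}\langle\eta,-t_i\rangle$ equals $0$ for $\eta\in\mathcal K^\circ$ and $-\infty$ otherwise. Thus (8) satisfies Assumption 1.

In Alg. 1, minimality in $t_i$ forces $t_i^{k+1}=\Pi_{\mathcal K}(A_ix_i^{k+1}+r_i^{k+1})$. By (1), the $y$-update is therefore

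$$
y_i^{k+1}=\tfrac1{2\rho d_i}\big(A_ix_i^{k+1}-t_i^{k+1}+r_i^{k+1}\big).
$$

So Alg. 1 is Alg. 2 applied to (8) with $\sigma=0$, in which case $u$ and $z$ do not affect the other variables. By Prop. 2, all $y_i^k$ converge to one maximizer of $\mathcal D$, $f(x^k)\to f^\star$, and $S(Ax^k-b)-St^k\to0$. Since $St^k\in\mathcal K$, this establishes (2), and with it the claim on limit points. ∎
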